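\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\hg}{\widehat\nabla}

\title{Problem-Parameter-Free Decentralized Bilevel Optimization\\ Beyond the $1/T$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized bilevel optimization with a nonconvex upper level and a strongly convex lower level, for agents that know no constant of the problem or of the network. Zhai, Yan and Zhang (2025) stated the rate $O(\log^4T/T)$ for the squared hypergradient norm in this setting. We give a deterministic algorithm, \textbf{ExSDBO}, that attains $O(T^{-(4+4\nu)/(4+3\nu)})$ after $T$ rounds of computation and communication. Here $\nu\in[0,2]$ counts the derivatives available beyond the standard assumptions, and the algorithm does not know it. The rate is $O(1/T)$ under the assumptions of Zhai et al., $O(T^{-8/7})$ with one more derivative, and $O(T^{-6/5})$ with two. It contains no logarithmic factor and needs no bound on data heterogeneity. The main device is to extrapolate three single-loop trackers that run at different speeds. This cancels the lag of the hypergradient estimate and makes undamped momentum safe. We also show by an example that the earlier theorem fails for heterogeneous data.
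\end{abstract}

\section{Introduction}

Bilevel problems arise when a decision is judged through the solution of a second optimization problem, as in hyperparameter selection and meta-learning. If the data are spread over a network, the agents must solve both levels by exchanging messages with their neighbors. Early methods did this with nested loops \cite{dbo}. Single-loop methods \cite{sldbo,sparkle} advance all variables together, and with exact derivatives they reduce the squared hypergradient norm at the rate $O(1/T)$. Their stepsizes depend on the smoothness, the strong convexity and the spectral gap.

Zhai, Yan and Zhang \cite{zhai} proposed AdaSDBO to remove this dependence. Their main theorem states the rate $O(\log^4T/T)$, slightly slower than that of tuned methods. On smoother problems, however, even $1/T$ is not the natural target. A single machine with tuned parameters reaches $\widetilde O(T^{-8/7})$ by using momentum and solving the lower level accurately at every step \cite{rahgd,f2ba}. A single-loop method has no such accuracy. Its hypergradient estimate lags behind the iterate, and a delayed gradient feeds energy into a momentum method. We therefore ask:

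\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Can agents that know no problem parameter match the rate $1/T$ exactly, and beat it whenever the problem is smoother, without solving the lower level at every step?}}}
\end{center}

\subsection{Main Contributions}
We answer this question with an \textbf{Ex}trapolated \textbf{S}ingle-loop \textbf{D}ecentralized \textbf{B}ilevel \textbf{O}ptimization algorithm (ExSDBO).
\begin{itemize}
\item We construct a single-loop block in which \textbf{extrapolation across three trackers} cancels the lag of the consensus, lower-level and auxiliary variables at once. Blocks are restarted according to \textbf{occasional tests} that replace all tuning.
\item Under the assumptions of \cite{zhai}, we prove the rate $O(1/T)$ for arbitrarily heterogeneous data. It holds for the currently reported point and for the time average of the squared hypergradient norms at the reported points.
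\item With $\nu\in(0,2]$ further derivatives, the same algorithm has rate $O(T^{-(4+4\nu)/(4+3\nu)})$. To our knowledge, no rate faster than $1/T$ was known for decentralized bilevel optimization, even with tuning. The rate $O(T^{-6/5})$ appears to be new for bilevel methods based on gradients and Hessian-vector products, even on one machine.
\end{itemize}

\begin{table}[t]\small\centering
\caption{Oracle calls per agent to reach $\|\nabla\Phi\|^2\le\epsilon$. For decentralized methods the entries also bound the communication rounds. Only the dependence on $\epsilon$ is shown.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Algorithm & Network & Tuning & $\nu=0$ & $\nu=1$ & $\nu=2$\\ \midrule
S-TFBO \cite{tfbo} & no & none & $\epsilon^{-1}\log^4\frac1\epsilon$ & same & same\\
RAHGD \cite{rahgd} & no & needed & -- & $\widetilde O(\epsilon^{-7/8})$ & same\\
SLDBO \cite{sldbo} & yes & needed & $\epsilon^{-1}$ & same & same\\
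AdaSDBO \cite{zhai}, as stated$^\dagger$ & yes & none & $\epsilon^{-1}\log^4\frac1\epsilon$ & same & same\\
\textbf{ExSDBO (this paper)} & yes & none & $\epsilon^{-1}$ & $\epsilon^{-7/8}$ & $\epsilon^{-5/6}$\\ \bottomrule
\end{tabular}

\smallskip $^\dagger$See Proposition~\ref{prop:ex}.
\end{table}

\subsection{Related Works}
\textbf{Decentralized and adaptive bilevel optimization.}
Our tracker follows SLDBO \cite{sldbo}, which combines the directions of \cite{soba} with gradient tracking \cite{diging}; see \cite{s3} for a recent variant. Centralized tuning-free methods with complexity $\widetilde O(1/\epsilon)$ appear in \cite{tfbo,af2ba}. Min-consensus has been used for parameter-free single-level optimization in \cite{kuruzov}.

\textbf{Acceleration for nonconvex problems.}
For single-level problems, Carmon et al.\ \cite{guilty} obtained the complexities $\epsilon^{-7/8}$ and $\epsilon^{-5/6}$ up to a logarithm. Li and Lin \cite{lilin} removed the logarithm from the first, and Marumo and Takeda \cite{uhb} obtained our exponents for $\nu\le1$ without tuning. Our velocity update comes from the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{o2nc}. As in \cite{patitucci}, we use the negative term in its regret bound. For $\nu>1$ we borrow three ideas: testing function values along suspicious directions \cite{guilty}, bounding third derivatives by the Hessian \cite{nesterov}, and shortening successive runs geometrically \cite{lan}.

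\textbf{Extrapolation.}
Richardson extrapolation across stepsizes is a classical way to remove bias \cite{bach}, also in two-timescale stochastic approximation \cite{kwon}. We use it to remove the lag behind a moving target inside a momentum loop.

\subsection{Comparisons with Prior Approaches}
Table~\ref{tab} summarizes the comparison. Our exponents at $\nu=0,1,2$ coincide with those of the lower bounds for deterministic first-order single-level minimization \cite{lower,zhou}. The centralized method of \cite{fsba} needs only $\widetilde O(\epsilon^{-3/4})$ iterations, but it forms and inverts full Hessian matrices, which our oracle does not provide.

ExSDBO uses two operations that AdaSDBO does not: it evaluates the values of the upper-level functions, and it runs min-consensus among neighbors. Both occur only between blocks, in a vanishing fraction of the rounds. It needs no projection set for the auxiliary variable.

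\section{Algorithm Development}
\subsection{Problem Model}
A network of $n$ agents, sharing a starting point $x_0$, solves
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^{d_x}}\Phi(x):=\frac1n\sum_{i=1}^nf_i(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}\frac1n\sum_{i=1}^nl_i(x,y).
\end{equation}
Agent $i$ knows $f_i$ and $l_i$, and it hears agent $j$ when the mixing weight $W_{ij}$ is nonzero.

\begin{assumption}\label{as:net}
$W\bb1=\bb1$, $\bb1^\top W=\bb1^\top$, and $\lambda:=\|W-J\|_2<1$, where $J=\bb1\bb1^\top/n$.
\end{assumption}

The local directions at a point $(x,y,v)$ are
\[
q_i^y=\nabla_yl_i,\qquad q_i^v=(\nabla_y\nabla_yl_i)v-\nabla_yf_i,\qquad q_i^x=\nabla_xf_i-(\nabla_x\nabla_yl_i)v.
\]
Let $v^*(x)$ solve $\sum_iq_i^v(x,y^*(x),v)=0$. Then $\nabla\Phi(x)=\frac1n\sum_iq_i^x(x,y^*(x),v^*(x))$ \cite{gw}. In one \emph{round}, each agent evaluates its directions or $f_i$ at no more than three points and sends $O(d_x+d_y)$ numbers to its neighbors.

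Bold letters denote arrays with one row per agent, with the Frobenius norm. We write $\bar z$ for the mean of the rows of $\bb z$, and $\bb1a$ for the array whose rows all equal $a$.

\subsection{Algorithm Development}
\textbf{The tracker.}
The tracker receives an input $\bb z$ and estimates $\bar z$, $y^*(\bar z)$, $v^*(\bar z)$ and $\nabla\Phi(\bar z)$ at every agent. Its state is $s=(\bb x,\bb y,\bb v,\bb g,\bb h^z,\bb h^y,\bb h^v,\bb h^x)$, restricted to the linear space on which every $J\bb h^c=0$. Put $\bb q^z=\bb z$, and evaluate row $i$ of $\bb q^y,\bb q^v,\bb q^x$ at $(x_i,y_i,v_i)$. One step $s^+=F_\beta(s,\bb z)$ takes one round:
\begin{equation}\label{eq:F}
\begin{gathered}
\bb x^+=\bb z+\bb h^z,\quad \bb y^+=W\bb y-\beta(\bb q^y+\bb h^y),\quad \bb v^+=W\bb v-\beta(\bb q^v+\bb h^v),\quad \bb g^+=\bb q^x+\bb h^x,\\
(\bb h^c)^+=W\bb h^c-(I-W)\bb q^c\qquad(c\in\{z,y,v,x\}).
\end{gathered}
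\end{equation}
For every $\beta$, this map has the fixed point $s^*(\bb z)$ given by $\bb x=\bb1\bar z$, $\bb y=\bb1y^*(\bar z)$, $\bb v=\bb1v^*(\bar z)$, $\bb g=\bb1\nabla\Phi(\bar z)$ and $\bb h^c=(J-I)\bb q^c$.

\textbf{Agreement and tests.}
Time is divided into epochs. Epoch $j\ge1$ lasts $R=4^j$ rounds and uses $N=\lceil R^{1/10}\rceil$ in two procedures.
\begin{itemize}
\item \textsc{Agree}: for $N$ rounds, each agent replaces its vector by the lexicographically smallest among its own and those it hears.
\item \textsc{Test}$(x)$: apply $F_{1/\sqrt N}(\cdot,\bb1x)$ a total of $N$ times, starting from $\bb x=\bb1x$ and zero in all other components. Mix the numbers $f_i(x,y_i)$ with $W$ for $N$ rounds. Then \textsc{Agree} on the pair formed by the mixed value and $g_i$. We denote the result by $(\widehat\Phi(x),\hg(x))$.
\end{itemize}

\textbf{Canceling the lag.}
A tracker slowed down by a factor $k$ has an error that expands in powers of $k$. We run copies with $k=1,2,3$ and combine them with weights $(\omega_1,\omega_2,\omega_3)=(3,-3,1)$, for which
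\begin{equation}\label{eq:weights}
\sum_k\omega_k=1,\qquad\sum_k\omega_kk=\sum_k\omega_kk^2=0.
\end{equation}
Algorithm~\ref{alg:block} feeds the combined estimate to a momentum method with momentum parameter one. Here $\Pi_D$ projects each row onto the ball of radius $D$. The vector $e$ tilts the objective to $\varphi(x)=\Phi(x)+\ip ex$, and $K$ divides $B$.

\begin{algorithm}[t]
\caption{\textsc{Block}$(a,e,D,K,B)$ with stepsizes $\beta,\eta$}\label{alg:block}
\begin{algorithmic}[1]
\STATE Run \textsc{Test}$(a)$ and let $s_1^{(1)}=s_1^{(2)}=s_1^{(3)}$ be its final tracker state. Set $\bb p_0=\bb1a$, $\bb u_0=0$.
\FOR{$t=1,\dots,B$}
\STATE Form $\tilde s_t=\sum_k\omega_ks_t^{(k)}$, with components $\tilde{\bb x}_t$ and $\tilde{\bb g}_t$.
\STATE $\bb u_t=\Pi_D\big(\bb u_{t-1}-\eta(\tilde{\bb g}_t+\bb1e)\big)$, \quad $\bb z_t=\bb p_{t-1}+\bb u_t/2$, \quad $\bb p_t=\bb p_{t-1}+\bb u_t$.
\STATE $s_{t+1}^{(k)}=s_t^{(k)}+\frac1k\big(F_\beta(s_t^{(k)},\bb z_t)-s_t^{(k)}\big)$ for $k=1,2,3$.
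\ENDFOR
\STATE Split $\{1,\dots,B\}$ into consecutive \emph{windows} of length $K$. Agent $i$ picks a window on which the average of $\tilde g_{i,t}+e$ has least norm, and lets $a_i^\circ$ be the average of $\tilde x_{i,t}$ on it.
\STATE Compute $a_i^+=(W^N\bb p_B)_i$, \textsc{Agree} on the pairs $(a_i^+,a_i^\circ)$, and return the result $(a^+,a^\circ)$.
\end{algorithmic}
\end{algorithm}

\textbf{Trials.}
A trial starts at an \emph{anchor} $a$ and has parameters $(r,\beta,\eta,K)$, with $D=\sqrt{rK}$. It has a nominal length $\ell$ and produces a list of points. There are two kinds.

A \emph{momentum trial} has $\ell=\sqrt R$. It runs \textsc{Block}$(a,0,D,K,\sqrt R)$ and lists $a^+$ and $a^\circ$.

A \emph{Newton trial} has $\ell=K$ and is allowed only when $K\ge R^{1/8}$. It runs blocks at a tiny scale $\tau=R^{-3}$, where they see only the quadratic model of $\Phi$ at $a$. Put $m=1+\log_2K$, $w_0=0$ and $b_0=\hg(a)$. For $k=0,\dots,m-1$, set $K_k=2^{-k}K$ and $D_k=4^{-k}D$, and compute
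\begin{equation}\label{eq:newton}
\begin{gathered}
(a+\tau p_k,\ a+\tau d_k)=\textsc{Block}\big(a,\ \tau b_k-\hg(a),\ \tau D_k,\ K_k,\ K_k\big),\qquad w_{k+1}=w_k+d_k,\\
b_{k+1}=\hg(a+w_{k+1})-\hg(a+w_k)-\big(\hg(a+\tau d_k)-\hg(a)\big)/\tau.
\end{gathered}
\end{equation}
Let $\cD=\{p_k,d_k:k<m\}$. The list consists of $a+w_m$ and all points $a+\sum_{i=1}^3\theta_io_i/\|o_i\|$ with $o_i\in\cD\setminus\{0\}$ and $\theta_i\in\{0,\pm1,\pm\frac12,\pm\frac14,\dots,\pm R^{-2}\}$. It has $O(\log^6R)$ entries.

In both kinds, a listed point farther than $R$ from $a$ is replaced by $a$, and then every listed point is tested. The trial \emph{succeeds} if some listed $x$ has $\widehat\Phi(x)\le\widehat\Phi(a)-r\ell$. The anchor then moves to the first such point. Otherwise the trial \emph{fails}. Thus $r$ is a demanded decrease per round, and Algorithm~\ref{alg:main} keeps a setting for as long as it meets the demand.

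\begin{algorithm}[t]
\caption{ExSDBO}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set the anchor $a$ and the reported point $\hat x$ to $x_0$.
\FOR{epochs $j=1,2,\dots$, each lasting exactly $R=4^j$ rounds}
\STATE Project $a$ onto the ball of radius $R^2$ about $x_0$, and \textsc{Agree} on $a$.
\FOR{levels $r=1,\frac12,\frac14,\dots,R^{-2}$, in this order}
\FOR{all powers of two $\beta,\eta\in[1/R,1]$ and $K\in[1,\sqrt R]$, and each allowed kind of trial}
\STATE Repeat this trial until it fails.
\ENDFOR
\ENDFOR
\STATE When the $R$ rounds have passed, drop any unfinished trial. Set $\hat x$ to a point of least $\|\hg\|$ among those listed by completed trials of this epoch, if there are any.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All agents break ties by the same rule, and they idle if the loops end early. In the first epochs $N$ may be smaller than the diameter, so the agents may fall out of step. A missing or unexpected message is then read as zero. About these epochs, the analysis uses only that they end on the common clock.

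\section{Theoretical Analysis}
\subsection{Technical Challenges}
\begin{itemize}
\item \textbf{Lag.} Tracking errors are as large as one step $D$, while acceleration needs errors of order $D/K$. Inner solves would close this gap at a cost of $\log K$ per step.
\item \textbf{Heterogeneity.} Local directions do not vanish at the solution. They are also not globally Lipschitz, because $v$ is unbounded.
\item \textbf{Long windows.} Averaging over a window leaves an error of order $(KD)^2$ however smooth $\Phi$ is. This limits momentum trials to the rate $T^{-8/7}$ in our analysis.
\item \textbf{Cost of the search.} Sharing time equally among the settings would bring logarithms back.
\end{itemize}

\subsection{Assumptions and Definitions}
Assumptions~\ref{as:net} and \ref{as:base} are those of \cite{zhai}, written with one Lipschitz constant $L\ge\max\{1,\mu\}$.

\begin{assumption}\label{as:base}
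Each $l_i$ is twice continuously differentiable and $\mu$-strongly convex in $y$. The maps $f_i$, $\nabla f_i$, $\nabla l_i$, $\nabla_x\nabla_yl_i$ and $\nabla_y\nabla_yl_i$ are $L$-Lipschitz. Also $\Phi^*:=\inf\Phi>-\infty$.
\end{assumption}

\begin{definition}\label{def:nu}
Every such problem has \emph{order} $0$. It has order $\nu\in(0,1]$ if $\nabla f_i$, $\nabla_x\nabla_yl_i$ and $\nabla_y\nabla_yl_i$ have $\nu$-H\"older derivatives with constant $L$. It has order $\nu\in(1,2]$ if it has order $1$ and $\nabla^3\Phi$ is $(\nu-1)$-H\"older with constant $L$.
\end{definition}

\begin{remark}
Order $1$ is the usual assumption for accelerated bilevel methods \cite{rahgd}. By the chain rule, the condition on $\nabla^3\Phi$ holds, with a larger $L$, when the three maps above also have $(\nu-1)$-H\"older second derivatives.
\end{remark}

Define
\[
\Gamma=2+n+L+\frac1\mu+\frac1{1-\lambda}+\Phi(x_0)-\Phi^*+\max_i\big(|f_i(x_0,0)|+\|\nabla_yl_i(x_0,0)\|\big).
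\]
The letter $C$ denotes a quantity bounded by $\Gamma^c$ for an absolute constant $c$, and it may change from line to line. In the proofs, $O(u)$ denotes a term of norm at most $Cu$. We use the standard facts \cite{gw} that $y^*$, $v^*$ and $\nabla\Phi$ are $C$-Lipschitz, that $\|v^*\|\le L/\mu$, and that $G:=\sup\|\nabla\Phi\|\le C$. It follows that $s^*$ is $C$-Lipschitz.

\begin{definition}
An epoch is \emph{late} if $R\ge R_0$, where $R_0\le C$ is large enough for the finitely many requirements in the proofs. A pair $(D,K)$ is \emph{$\nu$-admissible} if $D\le1$, $D/K\ge R^{-6}$ and $K^{2+\nu}D^\nu\le1$.
\end{definition}

\subsection{Theoretical Results}
Assumptions~\ref{as:net} and \ref{as:base} hold throughout. We first control the tracker with a fixed input.

\begin{lemma}[\textbf{Contraction}]\label{lem:contr}
Let $0<\beta\le\beta_0:=(1-\lambda)^2\mu/(64L^2)$. There is a norm $|\cdot|$ on the state space, within a factor $(\Gamma/\beta)^c$ of $\|\cdot\|$ for an absolute $c$, such that for all $s$ and $\bb z$,
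\[
|F_\beta(s,\bb z)-s^*(\bb z)|\le(1-\beta\mu/4)\,|s-s^*(\bb z)|.
\]
\end{lemma}

\begin{lemma}[\textbf{Test Accuracy}]\label{lem:test}
In a late epoch, \textsc{Agree} leaves all agents with the same one of their inputs, and $\sqrt n\lambda^N\le R^{-6}$. If $\|x-x_0\|\le4R^2$, then the final state of \textsc{Test}$(x)$, $\widehat\Phi(x)$ and $\hg(x)$ are within $R^{-6}$ of $s^*(\bb1x)$, $\Phi(x)$ and $\nabla\Phi(x)$, respectively.
\end{lemma}

Let $\beta^*$ be the power of two in $(\beta_0/2,\beta_0]$. The next three lemmas concern a late epoch, a common anchor with $\|a-x_0\|\le3R^2$, and $\beta=\beta^*$. For a window $\cI$, let $\bb z_\cI$ be the average of $\bb z_t$ over $\cI$, and let $V_\cI=\sum_{t\in\cI}\|\bb u_t-\bb u_{t-1}\|^2$.

\begin{lemma}[\textbf{Lag Cancellation}]\label{lem:lag}
Let the problem have order $\nu\le1$, and let $(D,K)$ be $\nu$-admissible. There is $C_*\in[1,C]$, independent of $\eta$ and $e$, such that for every window of a block and every $\bb u$ with rows of norm at most $D$,
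\begin{gather}
\Big\|\frac1K\sum_{t\in\cI}\tilde s_t-s^*(\bb z_\cI)\Big\|\le C_*\frac DK,\label{eq:lag1}\\
\Big|\sum_{t\in\cI}\ip{\tilde{\bb g}_t-\bb1\nabla\Phi(\bar z_t)}{\bb u_t-\bb u}\Big|\le C_*(D^2+V_\cI).\label{eq:lag2}
\end{gather}
\end{lemma}

A termwise estimate of \eqref{eq:lag2} would give $CKD^2$. Removing the factor $K$ is what permits acceleration. Let $\eta^*$ be the power of two in $(1/(4C_*),1/(2C_*)]$.

\begin{lemma}[\textbf{Descent of a Block}]\label{lem:block}
In the setting of Lemma~\ref{lem:lag}, let $\eta=\eta^*$ and $\|e\|\le G+2$. Then $a^+$ and $a^\circ$ lie within $CBD$ of $a$, and
\[
\|\nabla\varphi(a^\circ)\|\le\frac{\varphi(a)-\varphi(a^+)}{BD}+C\frac DK.
\]
\end{lemma}

\begin{lemma}[\textbf{Failed Newton Trials}]\label{lem:newton}
Let the problem have order $\nu\in(1,2]$, and take $\eta=\eta^*$ as defined for order $1$. There is $M\in[1,C]$ with the following property. If a Newton trial with $K^{2+\nu}(MD)^\nu\le1$ fails, then $\|w_m\|\le R$ and $\|\nabla\Phi(a+w_m)\|\le CD/K$.
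\end{lemma}

These lemmas yield the main result. Let $\hat x_{i,T}$ be the point reported by agent $i$ after $T$ rounds.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:net} and \ref{as:base}, let the problem have order $\nu\in[0,2]$. For every agent $i$ and every $T\ge1$, Algorithm~\ref{alg:main} satisfies
\[
\|\nabla\Phi(\hat x_{i,T})\|^2\le C\,T^{-\frac{4+4\nu}{4+3\nu}}\qquad\text{and}\qquad\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(\hat x_{i,t})\|^2\le\frac CT.
\]
After at most $C$ rounds, all agents report the same point at all times. The constant $C$ is polynomial in $\Gamma$ and does not depend on $d_x$ or $d_y$.
\end{theorem}

\begin{remark}
The algorithm has no input other than $x_0$. Tests, agreement and final mixing occupy a fraction $O(R^{-1/40}\log^6R)$ of each trial. The other rounds are iterations of the single loop in Algorithm~\ref{alg:block}.
\end{remark}

\begin{corollary}\label{cor}
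For $\epsilon\in(0,1)$, every agent reports a point with $\|\nabla\Phi\|^2\le\epsilon$ after $O(\epsilon^{-(4+3\nu)/(4+4\nu)})$ rounds and oracle calls, and at all later times. For $\nu=0,1,2$ this is $O(\epsilon^{-1})$, $O(\epsilon^{-7/8})$ and $O(\epsilon^{-5/6})$.
\end{corollary}

A change of algorithm is necessary even for $\nu=0$.

\begin{proposition}\label{prop:ex}
There is a two-agent problem of order $2$, satisfying all assumptions of \cite{zhai}, on which AdaSDBO with unit coefficients and unit initial accumulators has
\[
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(\bar x_t)\|^2\ge\frac1{4(1+\log T)^2}\qquad\text{for all }T\ge1.
\]
\end{proposition}

\section{Conclusions and Limitations}
Decentralized bilevel optimization needs no knowledge of parameters to attain the rate $O(1/T)$, and the same algorithm reaches $O(T^{-8/7})$ and $O(T^{-6/5})$ on smoother problems. These results concern the dependence on $T$. The polynomial in $\Gamma$ has high degree and the absolute constants are very large, so we claim no practical advantage and report no experiments. The guarantees are for the reported points, not for every working iterate. We assume exact arithmetic, exact derivatives and a fixed mixing matrix. We do not determine the best dependence on the condition number or the spectral gap.

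\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835, 2020.
\bibitem{guilty} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. ``Convex until proven guilty'': dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
\bibitem{lower} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{f2ba} L.~Chen, Y.~Ma, J.~Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853, 2023.
\bibitem{dbo} X.~Chen, M.~Huang, S.~Ma. Decentralized bilevel optimization. \emph{Optim. Lett.}, 2024.
\bibitem{o2nc} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
\bibitem{soba} M.~Dagr\'eou, P.~Ablin, S.~Vaiter, T.~Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
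\bibitem{sldbo} Y.~Dong, S.~Ma, J.~Yang, C.~Yin. A single-loop algorithm for decentralized bilevel optimization. arXiv:2311.08945, 2023.
\bibitem{gw} S.~Ghadimi, M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{kuruzov} I.~Kuruzov, G.~Scutari, A.~Gasnikov. Achieving linear convergence with parameter-free algorithms in decentralized optimization. NeurIPS, 2024.
\bibitem{kwon} J.~Kwon, L.~Dotson, Y.~Chen, Q.~Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067, 2024.
\bibitem{lan} G.~Lan, Y.~Ouyang, Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
\bibitem{lilin} H.~Li, Z.~Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. ICML, 2022.
\bibitem{uhb} N.~Marumo, A.~Takeda. Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians. \emph{Math. Program.}, 2024.
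\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.}, 2017.
\bibitem{nesterov} Y.~Nesterov. Superfast second-order methods for unconstrained convex optimization. \emph{J. Optim. Theory Appl.}, 2021.
\bibitem{patitucci} F.~Patitucci, R.~Jiang, A.~Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv:2510.03167, 2025.
\bibitem{af2ba} X.~Shi, Y.~Du, R.~Xiao, M.-C.~Yue, R.~Jiang. An adaptive algorithm for nonconvex bilevel optimization under the uniform Polyak--\L ojasiewicz condition. arXiv:2512.24291.
\bibitem{rahgd} H.~Yang, L.~Luo, C.~J.~Li, M.~I.~Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.
\bibitem{fsba} S.~Yang, C.~Liu, L.~Chen, J.~C.~S.~Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
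\bibitem{tfbo} Y.~Yang, H.~Ban, M.~Huang, S.~Ma, K.~Ji. Tuning-free bilevel optimization: new algorithms and convergence analysis. ICLR, 2025.
\bibitem{s3} C.~Yin, Y.~Dong, S.~Ma, B.~Wang, J.~Yang. S$^3$LDBO: a snapshot single-loop algorithm for decentralized bilevel optimization. arXiv:2605.31311, 2026.
\bibitem{zhai} Z.~Zhai, W.~Yan, Y.-J.~A.~Zhang. Problem-parameter-free decentralized bilevel optimization. NeurIPS, 2025. arXiv:2510.24288.
\bibitem{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{sparkle} S.~Zhu, B.~Kong, S.~Lu, X.~Huang, K.~Yuan. SPARKLE: a unified single-loop primal-dual framework for decentralized bilevel optimization. NeurIPS, 2024.
\end{thebibliography}

\appendix
\section{Proof Sketch}
\textbf{Step 1.} The tracker is a cascade of contractions (Lemma~\ref{lem:contr}), so tests are accurate in late epochs (Lemma~\ref{lem:test}).

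\textbf{Step 2.} On one window the tracker is almost affine. By \eqref{eq:weights}, the extrapolated error is a time difference of a quantity controlled by the changes in velocity (Lemma~\ref{lem:lag}). The velocity update dissipates these changes (Lemma~\ref{lem:block}).

\textbf{Step 3.} If no listed point of a Newton trial lowers $\Phi$, then $\nabla^3\Phi$ is small relative to $\nabla^2\Phi$ on the directions found. The corrections then shrink geometrically (Lemma~\ref{lem:newton}).

\textbf{Step 4.} Successes are paid for by the decrease of $\Phi$, and failures are few. Hence a well-chosen setting fails at a level $r=O(1/R)$, and this failure produces a nearly stationary point.

\section{Proofs of Supporting Lemmas}
\subsection{Contraction and Test Accuracy}
\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Let $\delta$ denote a difference from the value at $s^*(\bb z)$, and abbreviate $y^*=y^*(\bar z)$, $v^*=v^*(\bar z)$. Since $J\delta\bb h^c=0$ and $\|I-W\|_2\le2$,
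\[
\|\delta(\bb h^c)^+\|\le\lambda\|\delta\bb h^c\|+2\|\delta\bb q^c\|,\qquad\delta\bb q^z=0.
\]
For $c\in\{y,v\}$ we can write $\delta q_i^c=H_i\,\delta c_i+\zeta_i$ with $\mu I\preceq H_i\preceq LI$, as follows.
\begin{itemize}
\item For $c=y$, take $H_i=\int_0^1\nabla_y\nabla_yl_i(x_i,y^*+\theta\,\delta y_i)\,d\theta$. Then $\|\boldsymbol\zeta\|\le L\|\delta\bb x\|$.
\item For $c=v$, take $H_i=\nabla_y\nabla_yl_i(x_i,y_i)$. Then $\zeta_i=q_i^v(x_i,y_i,v^*)-q_i^v(\bar z,y^*,v^*)$. As $\|v^*\|\le L/\mu$, we have $\|\boldsymbol\zeta\|\le C(\|\delta\bb x\|+\|\delta\bb y\|)$.
\end{itemize}
The same splitting gives $\|\delta\bb q^x\|\le C(\|\delta\bb x\|+\|\delta\bb y\|+\|\delta\bb v\|)$. No bound on $\bb v$ is needed.

For $c\in\{y,v\}$ put $X=\|J\delta\bb c\|$, $Y=\|(I-J)\delta\bb c\|$ and $Z=\|\delta\bb h^c\|$. The mean of the $H_i$ has spectrum in $[\mu,L]$, and $\beta\le1/L$. So \eqref{eq:F} gives
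\begin{align*}
X^+&\le(1-\beta\mu)X+\beta LY+\beta\|\boldsymbol\zeta\|,\\
Y^+&\le\lambda Y+\beta Z+\beta L(X+Y)+\beta\|\boldsymbol\zeta\|,\\
Z^+&\le\lambda Z+2L(X+Y)+2\|\boldsymbol\zeta\|.
\end{align*}
Let $U^c=X+c_1Y+c_2Z$ with $c_1=(1-\lambda)\mu/(16L)$ and $c_2=\beta\mu/(8L)$. In the resulting bound for $(U^c)^+$, the coefficients of $X$, $Y$ and $Z$ are at most
\[
1-\frac{\beta\mu}2,\qquad c_1\lambda+2\beta L\le c_1\frac{1+\lambda}2,\qquad c_2\lambda+c_1\beta=c_2\frac{1+\lambda}2.
\]
Since $\beta\mu\le1-\lambda$, we obtain $(U^c)^+\le(1-\beta\mu/2)U^c+C\|\boldsymbol\zeta\|$.

Therefore $(U_1,\dots,U_6)=(\|\delta\bb h^z\|,\|\delta\bb x\|,U^y,U^v,\|\delta\bb h^x\|,\|\delta\bb g\|)$ satisfies
\[
U_k^+\le(1-\beta\mu/2)U_k+C'\sum_{k'<k}U_{k'}
\]
for some $C'\in[1,C]$. Take $\vartheta=\beta\mu/(8C')\le1/2$ and $|\delta s|=\sum_k\vartheta^kU_k$. This norm contracts by the factor $1-\beta\mu/2+2C'\vartheta=1-\beta\mu/4$.
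\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Since $W^k\to J$, the communication graph is strongly connected. So \textsc{Agree} works once $N\ge n$. Both $y^*(x)$ and $\nabla_yl_i(x,y^*(x))$ have norm at most $C(1+\|x-x_0\|)$, so the test starts within $CR^2$ of $s^*(\bb1x)$. Once $N^{-1/2}\le\beta_0$, Lemma~\ref{lem:contr} bounds the final error of the state by $C(\Gamma N)^{2c}R^2e^{-\mu\sqrt N/4}$. The mean of the numbers $f_i(x,y_i)$ differs from $\Phi(x)$ by at most $L$ times this error. These numbers have size at most $CR^2$, and mixing reduces their spread by the factor $\lambda^N$. Since $N\ge R^{1/10}$, all the claims hold when $R$ exceeds a fixed power of $\Gamma$.
\end{proof}

\subsection{Lag Cancellation}
From now on $F=F_{\beta^*}$ and $\gamma=\beta^*\mu/4$. Then $1/\gamma\le C$, and $|\cdot|$ is within a factor $C$ of $\|\cdot\|$. We also write $|\cdot|$ for the induced operator norm.

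\begin{lemma}[\textbf{Affine Model}]\label{lem:affine}
Let the problem have order $\nu\le1$. Fix $\bb z^0$ and put $s^0=s^*(\bb z^0)$. There are linear maps $P,S$ with $|I-P|\le1-\gamma$ and $\|S\|\le C$ such that $\hat s(\bb z)=s^0+S(\bb z-\bb z^0)$ satisfies
\[
F(s,\bb z)-s=-P(s-\hat s(\bb z))+O(\varrho^{1+\nu}+\varrho^2),\qquad s^*(\bb z)=\hat s(\bb z)+O(\varrho^{1+\nu}+\varrho^2)
\]
whenever $\|s-s^0\|\le\varrho$ and $\|\bb z-\bb z^0\|\le\varrho$. In particular $\|P^{-1}\|\le C$.
\end{lemma}

\begin{proof}
For $\nu=0$, take $P=I$ and $S=0$. The claims follow from Lemma~\ref{lem:contr} and the Lipschitz continuity of $s^*$.

For $\nu>0$, expand the local directions at $s^0$. The remainder of $q_i^y$ is $O(\varrho^2)$. The directions $q_i^v$ and $q_i^x$ are affine in $v$, and their coefficients are Lipschitz with $\nu$-H\"older derivatives. Since $\|v^*\|\le C$, their remainders are $O(\varrho^{1+\nu}+\varrho^2)$. Hence
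\[
F(s,\bb z)=s^0+A(s-s^0)+A'(\bb z-\bb z^0)+O(\varrho^{1+\nu}+\varrho^2),\qquad\|A'\|\le C.
\]
Letting $s\to s^0$ in Lemma~\ref{lem:contr} gives $|A|\le1-\gamma$. The choice $P=I-A$, $S=P^{-1}A'$ gives the first claim. The second follows by taking $s=s^*(\bb z)$, which is within $C\varrho$ of $s^0$.
\end{proof}

For order $1$, the $\bb g$-component of the second claim gives
\begin{equation}\label{eq:hess}
\nabla\Phi(a+o)=\nabla\Phi(a)+\nabla^2\Phi(a)o+O(\|o\|^2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
In iteration $t$, copy $k$ contracts toward $s^*(\bb z_t)$ by the factor $1-\gamma/k$. The initial error is $O(D)$, and the target moves by $O(D)$ per iteration. Hence $s_t^{(k)}-s^*(\bb z_t)=O(D)$ for all $t$.

Renumber the iterations so that $\cI=\{1,\dots,K\}$. If $\cI$ is the last window, continue the recursion for one more iteration in the analysis. Apply Lemma~\ref{lem:affine} at $\bb z^0=\bb z_1$ with $\varrho=CKD$. Admissibility gives $(KD)^{1+\nu}\le D/K\le1$, so both remainders are $O(D/K)$.

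Write $\partial o_t=o_{t+1}-o_t$ for any sequence, and put $\delta_t^{(k)}=s_t^{(k)}-\hat s(\bb z_t)=O(D)$. The update of copy $k$ becomes
\begin{equation}\label{eq:lin}
k\big(\partial\delta_t^{(k)}+S\,\partial\bb z_t\big)=-P\delta_t^{(k)}+O(D/K),\qquad t\in\cI.
\end{equation}
Let $E_t^j=\sum_k\omega_kk^j\delta_t^{(k)}$, so that $E_t^0=\tilde s_t-\hat s(\bb z_t)$. For $j=0,1$, multiply \eqref{eq:lin} by $\omega_kk^j$ and sum over $k$. By \eqref{eq:weights} the terms containing $S$ cancel, which leaves $PE_t^j=-\partial E_t^{j+1}+O(D/K)$. With $Q_t=-P^{-1}E_t^1=O(D)$, this reads
\begin{equation}\label{eq:twice}
\tilde s_t=\hat s(\bb z_t)+\partial Q_t+O(D/K),\qquad Q_t=P^{-2}\partial E_t^2+O(D/K).
\end{equation}
Average the first identity over $\cI$. The differences telescope and $\hat s$ is affine, so \eqref{eq:lag1} follows.

Next subtract consecutive instances of \eqref{eq:lin}. Since $\partial\bb z_t=(\bb u_t+\bb u_{t+1})/2$,
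\[
\partial\delta_{t+1}^{(k)}=(I-P/k)\,\partial\delta_t^{(k)}-\tfrac12S(\bb u_{t+2}-\bb u_t)+O(D/K),\qquad1\le t<K.
\]
Here $|I-P/k|\le1-\gamma/3$ and $\partial\delta_1^{(k)}=O(D)$. The only velocity change not counted in $V_\cI$ is $\bb u_{K+1}-\bb u_K=O(D)$. Young's convolution inequality therefore gives $\sum_{t\in\cI}\|\partial\delta_t^{(k)}\|^2\le C(D^2+V_\cI)$. By the second identity in \eqref{eq:twice},
\begin{equation}\label{eq:Q}
\sum_{t\in\cI}\|Q_t\|^2\le C(D^2+V_\cI).
\end{equation}
Let $Q_t^g$ be the $\bb g$-component of $Q_t$. By \eqref{eq:twice} and Lemma~\ref{lem:affine}, $\tilde{\bb g}_t-\bb1\nabla\Phi(\bar z_t)=\partial Q_t^g+O(D/K)$. The last term contributes $O(D^2)$ to \eqref{eq:lag2}. For the other term, summation by parts gives
\[
\sum_{t\in\cI}\ip{\partial Q_t^g}{\bb u_t-\bb u}=\ip{Q_{K+1}^g}{\bb u_K-\bb u}-\ip{Q_1^g}{\bb u_0-\bb u}-\sum_{t\in\cI}\ip{Q_t^g}{\bb u_t-\bb u_{t-1}}.
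\]
The boundary terms are $O(D^2)$. The last sum is $O(D^2+V_\cI)$ by \eqref{eq:Q} and Cauchy--Schwarz. About the velocities we used only that their rows have norm at most $D$, so the constant does not depend on $\eta$ or $e$.
\end{proof}

\subsection{Descent of a Block}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Put $\Psi(\bb z)=n\varphi(\bar z)$, so that $\nabla\Psi(\bb z)=\bb1\nabla\varphi(\bar z)$. Fix a window, numbered as above. By Lemma~\ref{lem:affine}, $\nabla\Psi$ is within $O(D/K)$ of an affine map on the convex hull of $\bb p_0,\dots,\bb p_K$. Since $\bb z_t$ is the midpoint of $\bb p_{t-1}$ and $\bb p_t$,
\begin{equation}\label{eq:mid}
\Psi(\bb p_K)-\Psi(\bb p_0)=\sum_{t\in\cI}\ip{\nabla\Psi(\bb z_t)}{\bb u_t}+O(D^2),\qquad\sum_{t\in\cI}\nabla\Psi(\bb z_t)=K\nabla\Psi(\bb z_\cI)+O(D).
\end{equation}
For any $\bb u$ with rows of norm at most $D$, the optimality condition of the projection gives
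\[
2\eta\ip{\tilde{\bb g}_t+\bb1e}{\bb u_t-\bb u}\le\|\bb u_{t-1}-\bb u\|^2-\|\bb u_t-\bb u\|^2-\|\bb u_t-\bb u_{t-1}\|^2.
\]
Sum over the window and apply \eqref{eq:lag2}. As $C_*\le1/(2\eta)\le2C_*$,
\[
\sum_{t\in\cI}\ip{\nabla\Psi(\bb z_t)}{\bb u_t-\bb u}\le\frac{4nD^2-V_\cI}{2\eta}+C_*(D^2+V_\cI)\le CD^2.
\]
Choose every row of $\bb u$ to have length $D$ and direction opposite to $\nabla\varphi(\bar z_\cI)$. Then \eqref{eq:mid} yields
\[
KD\|\nabla\varphi(\bar z_\cI)\|\le\varphi(\bar p_0)-\varphi(\bar p_K)+CD^2.
\]
Return to the original numbering and sum over the $B/K$ windows:
\[
\min_\cI\|\nabla\varphi(\bar z_\cI)\|\le\frac{\varphi(a)-\varphi(\bar p_B)}{BD}+C\frac DK.
\]
By \eqref{eq:lag1}, the window averages of $\tilde x_{i,t}$ and $\tilde g_{i,t}+e$ are within $C_*D/K$ of $\bar z_\cI$ and $\nabla\varphi(\bar z_\cI)$, for every agent and window. Hence every $a_i^\circ$ lies within $CBD$ of $a$, and $\|\nabla\varphi(a_i^\circ)\|$ exceeds the minimum above by at most $CD/K$.

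Finally, $\|a_i^+-\bar p_B\|\le\sqrt n\lambda^NBD\le R^{-6}BD$, and $\varphi$ is $C$-Lipschitz. Replacing $\bar p_B$ by $a^+$ therefore costs at most $CR^{-6}\le CD/K$.
\end{proof}

\subsection{Failed Newton Trials}
\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Write $g=\nabla\Phi(a)$, $H=\nabla^2\Phi(a)$ and $\cT=\nabla^3\Phi(a)$. The constants in this proof do not depend on $M\ge1$, which is fixed in Step 3. The hypothesis implies $KMD\le1$. The ranges of $r$ and $K$ give $D\ge1/R$, $K\le\sqrt R$, and $D_k\ge D_k/K_k\ge D/K^2\ge R^{-2}$ for $k<m$. Tests are accurate to $R^{-6}=\tau^2$.

\textbf{Step 1: each block works on the quadratic model.}
The pairs $(\tau D_k,K_k)$ are $1$-admissible. We check by induction that Lemma~\ref{lem:block} applies to every block in \eqref{eq:newton}. If it applies up to index $k$, then
\[
\|p_k\|,\|d_k\|\le CK_kD_k,\qquad\|w_{k+1}\|\le CKD\le C.
\]
So the tests in \eqref{eq:newton} are accurate, and \eqref{eq:hess} gives
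\begin{equation}\label{eq:b}
b_0=g+O(\tau),\qquad b_{k+1}=\nabla\Phi(a+w_{k+1})-\nabla\Phi(a+w_k)-Hd_k+O(\tau).
\end{equation}
Thus $\|b_{k+1}\|\le C$, and in a late epoch the next tilt has norm at most $G+2$. This closes the induction. It also shows that no listed point is replaced by $a$.

For the tilted function of block $k$ and $\|o\|\le C$, \eqref{eq:hess} gives
\begin{align*}
\nabla\varphi(a+\tau o)&=\tau(b_k+Ho)+O(\tau^2),\\
\varphi(a+\tau o)-\varphi(a)&=\tau^2\big(\ip{b_k}o+\tfrac12o^\top Ho\big)+O(\tau^3\|o\|).
\end{align*}
Insert these in Lemma~\ref{lem:block} and use $\tau\le D_k/K_k$ to get
\begin{equation}\label{eq:quad}
K_kD_k\|b_k+Hd_k\|\le-\ip{b_k}{p_k}-\tfrac12p_k^\top Hp_k+CD_k^2.
\end{equation}

\textbf{Step 2: consequences of failure.}
Let $\phi(o)=\Phi(a+o)-\Phi(a)$. Failure means that $\phi(o)\ge-rK-2R^{-6}\ge-2D^2$ whenever $a+o$ is listed. Define
\[
[o]^2=\max\{o^\top Ho,0\}+\|o\|^2/K^2.
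\]
The function $[\cdot]$ is absolutely homogeneous, and $\|o\|/K\le[o]\le C\|o\|$. We claim that for some $C_0\in[1,C]$ and all $o,o_1,o_2,o_3\in\cD$,
\begin{align}
[o]^2&\le o^\top Ho+C_0\|o\|^2/K^2,\label{eq:a}\\
|\cT[o_1,o_2,o_3]|&\le\frac{C_0}{MD}[o_1][o_2][o_3],\label{eq:t}\\
|\ip go|&\le C_0D[o].\label{eq:g}
\end{align}
We may assume that the vectors are nonzero. Let $\Lambda\in\{D,MD\}$. For $\|\zeta\|\le3K\Lambda$, Taylor's formula and $(K\Lambda)^{2+\nu}\le\Lambda^2$ give
\begin{equation}\label{eq:taylor}
\phi(\zeta)=\ip g\zeta+\tfrac12\zeta^\top H\zeta+\tfrac16\cT[\zeta,\zeta,\zeta]+O(\Lambda^2).
\end{equation}
Below we rescale directions to lengths $\theta$ that are powers of two in $[D/C,KMD]$. In a late epoch this interval lies in $[R^{-2},1]$, so all the points used are listed.

For \eqref{eq:a}, take $\zeta=\theta o/\|o\|$ with $\theta\in(KD/2,KD]$. Adding \eqref{eq:taylor} at $\pm\zeta$ gives $\zeta^\top H\zeta\ge-CD^2$. Hence $o^\top Ho\ge-C\|o\|^2/K^2$, which is enough.

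For \eqref{eq:t}, let $\Lambda=MD$ and rescale $o_i$ to $\zeta_i$ with $[\zeta_i]\in(\Lambda/2,\Lambda]$. Let $\mathbb E$ denote the average over $\sigma\in\{\pm1\}^3$, and put $\phi_\sigma=\phi(\sum_i\sigma_i\zeta_i)$. By \eqref{eq:taylor},
\[
\mathbb E\,\sigma_1\sigma_2\sigma_3\phi_\sigma=\cT[\zeta_1,\zeta_2,\zeta_3]+O(\Lambda^2),\qquad\mathbb E\,\phi_\sigma=\tfrac12\sum_i\zeta_i^\top H\zeta_i+O(\Lambda^2)\le C\Lambda^2.
\]
Since $\phi_\sigma+2D^2\ge0$, we have $|\mathbb E\,\sigma_1\sigma_2\sigma_3\phi_\sigma|\le\mathbb E\,\phi_\sigma+2D^2$. So $|\cT[\zeta_1,\zeta_2,\zeta_3]|\le C\Lambda^2$, and homogeneity gives \eqref{eq:t}.

For \eqref{eq:g}, rescale $o$ to $\zeta$ with $[\zeta]\in(D/2,D]$. The same argument with one sign gives $|\ip g\zeta+\frac16\cT[\zeta,\zeta,\zeta]|\le CD^2$. The cubic term is $O(D^2)$ by \eqref{eq:t}, so $|\ip g\zeta|\le CD^2$.

\textbf{Step 3: the corrections shrink.}
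We prove by induction on $k<m$ that
\begin{equation}\label{eq:ind}
|\ip{b_k}o|\le2C_0D_k[o]\qquad\text{for all }o\in\cD.
\end{equation}
An error $O(\tau)$ in $b_k$ changes the left side by at most $C\tau K[o]\le CR^{-5/2}[o]$. In a late epoch this is at most $D_k[o]$. The case $k=0$ thus follows from \eqref{eq:g}.

Assume \eqref{eq:ind} up to index $k$. Combining \eqref{eq:quad}, \eqref{eq:a} and $\|p_k\|/K\le CD_k$,
\begin{equation}\label{eq:res}
K_kD_k\|b_k+Hd_k\|\le2C_0D_k[p_k]-\tfrac12[p_k]^2+CD_k^2\le CD_k^2.
\end{equation}
Using \eqref{eq:a} again,
\[
[d_k]^2\le\ip{b_k+Hd_k}{d_k}-\ip{b_k}{d_k}+CD_k^2\le2C_0D_k[d_k]+CD_k^2.
\]
Hence $[d_k]\le CD_k$, and likewise at all earlier indices, with one constant. We also have $\|\nabla^2\Phi(a+\zeta)-H-\cT[\zeta]\|\le L\|\zeta\|^\nu$. Integrating along the segment from $w_k$ to $w_{k+1}$ in \eqref{eq:b} gives
\[
\ip{b_{k+1}}o=\cT[w_k+d_k/2,\,d_k,\,o]+O\big((KD)^\nu\|d_k\|\|o\|\big)+O(\tau\|o\|).
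\]
Expand $w_k=\sum_{k'<k}d_{k'}$ and apply \eqref{eq:t} to each summand. As $\sum_{k'}D_{k'}\le2D$, the first term is at most $CD_k[o]/M$ in absolute value. The second has the same bound, because $\|d_k\|\|o\|\le K^2[d_k][o]$ and $(KD)^\nu K^2\le M^{-\nu}\le1/M$.

The constants in these two bounds do not depend on $k$ or $M$. We can therefore fix $M\le C$ so that the two terms total at most $D_k[o]/4=D_{k+1}[o]$. The third term is also at most $D_{k+1}[o]$ when $k+1<m$. This proves \eqref{eq:ind}, and with it \eqref{eq:res}, for all $k<m$.

\textbf{Step 4: the final gradient.}
Summing \eqref{eq:b} gives
\[
\nabla\Phi(a+w_m)=\sum_{k<m}(b_k+Hd_k)+b_m+O(m\tau).
\]
By \eqref{eq:res}, the sum has norm at most $C\sum_k2^{-k}D/K$. Also $\|b_m\|\le C\|d_{m-1}\|+C\tau\le CD/K^2$, and $m\tau\le D/K$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\subsection{Proof of Theorem~\ref{thm:main}}
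Put $\alpha=(4+4\nu)/(4+3\nu)$. A momentum trial lasts $\sqrt R+O(N)$ rounds. A Newton trial lasts at most $2K+O(N\log^6R)$ rounds, and it has $K\ge R^{1/8}$. So in a late epoch every trial lasts at most $3\ell\le3\sqrt R$ rounds. We also take $R_0\ge\max\{1/\beta^*,1/\eta^*\}$, so that these stepsizes are among those tried.

\textbf{Step 1: late epochs never increase $\Phi$.}
In a late epoch the agents start from a common anchor and take identical decisions, since all decisions depend only on outputs of \textsc{Agree}. The anchor starts within $R^2$ of $x_0$. There are at most $R$ trials, and each moves it by at most $R$. So all listed points lie within $3R^2$ of $x_0$, and their tests are accurate whatever the setting. The projection at the start of the next epoch has radius $16R^2$ and is inactive. A success at level $r$ lowers $\Phi$ by at least $r\ell-2R^{-6}\ge r\ell/2$.

Let $\Delta_j\ge0$ be the total decrease of $\Phi$ at the anchor in the late epoch $j$. The first late epoch starts within $CR_0^2$ of $x_0$, and $\Phi$ is $G$-Lipschitz. Summing over late epochs,
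\begin{equation}\label{eq:sum}
\sum_j\Delta_j\le\Phi(x_0)-\Phi^*+CGR_0^2\le C.
\end{equation}
With this bound fixed, consider epochs with $R\ge R_1$, where $R_1\in[R_0,C]$ is large enough for the next two steps.

\textbf{Step 2: a low level is completed.}
Let $r$ be the smallest level that is at least $24\Delta_j/R$. It exists by \eqref{eq:sum}, and
\begin{equation}\label{eq:level}
r\le48\Delta_j/R+R^{-2}\le C/R.
\end{equation}
A success at a level $r'\ge r$ takes at most $3\ell$ rounds and lowers $\Phi$ by at least $r\ell/2$. All such successes together therefore take at most $6\Delta_j/r\le R/4$ rounds. The epoch has $O(\log^4R)$ failures. Together with the initial agreement and one unfinished trial, they take $O(\sqrt R\log^4R)\le R/4$ rounds. So the epoch cannot end before level $r$ is completed. In particular, every setting fails once at level $r$.

\textbf{Step 3: one of these failures is nearly stationary.}
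Consider the settings with stepsizes $\beta^*,\eta^*$, and recall that $D=\sqrt{rK}$.

If $\nu\le1$, take the momentum trial in which $K$ is the largest power of two not exceeding $r^{-\nu/(4+3\nu)}$. Then $K\le R^{2/5}$ and $K^{2+\nu}D^\nu=K^{(4+3\nu)/2}r^{\nu/2}\le1$, so $(D,K)$ is $\nu$-admissible. The two listed points are within $C\sqrt R\le R$ of $a$ and are not replaced. Failure gives $\Phi(a)-\Phi(a^+)\le2r\sqrt R$. By Lemma~\ref{lem:block},
\[
\|\nabla\Phi(a^\circ)\|\le2r/D+CD/K\le C\sqrt{r/K}.
\]

If $\nu>1$, take the Newton trial in which $K$ is the largest power of two not exceeding $(M^2r)^{-\nu/(4+3\nu)}$. The exponent $\nu/(4+3\nu)$ lies in $(1/7,1/5]$. By \eqref{eq:level}, $R^{1/8}\le K\le R^{2/5}$, so this trial is allowed. It satisfies the hypothesis of Lemma~\ref{lem:newton}, which gives $\|\nabla\Phi(a+w_m)\|\le CD/K=C\sqrt{r/K}$.

In both cases $r/K\le Cr^\alpha$. The new report minimizes the tested gradient norm, so its true gradient norm is larger by at most $2R^{-6}$. Hence the common point $\hat x$ reported at the end of epoch $j$ satisfies
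\begin{equation}\label{eq:epoch}
\|\nabla\Phi(\hat x)\|^2\le C\big(\Delta_j/R+R^{-2}\big)^\alpha.
\end{equation}

\textbf{Step 4: summation.}
This report is kept for $4R$ rounds, during which the total round count $T$ is at most $6R$. So \eqref{eq:epoch} and \eqref{eq:sum} give $\|\nabla\Phi(\hat x_{i,T})\|^2\le CT^{-\alpha}$. There are at most $C$ earlier rounds, and $\|\nabla\Phi\|\le G$ everywhere. The bound therefore holds for all $T\ge1$ after enlarging $C$.

Every problem has order $0$, so \eqref{eq:epoch} also holds with $\alpha=1$. Consequently
\[
\sum_{t=0}^\infty\|\nabla\Phi(\hat x_{i,t})\|^2\le C+C\sum_{j:\,4^j\ge R_1}\big(\Delta_j+4^{-j}\big)\le C,
\]
which proves the second bound. \qed

\subsection{Proof of Corollary~\ref{cor}}
The first bound of Theorem~\ref{thm:main} is at most $\epsilon$ for all $T\ge(C/\epsilon)^{1/\alpha}$. Each round uses a bounded number of oracle calls per agent. \qed

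\section{Proof of Proposition~\ref{prop:ex}}
We recall one iteration of AdaSDBO with unit coefficients. Each agent adds the squared norms of its local directions to accumulators $[m^x]^2$, $[m^y]^2$ and $[m^v]^2$. It moves $x$, $y$ and $v$ against these directions with respective stepsizes
\[
\frac1{m^x\max\{m^v,m^y\}},\qquad\frac1{m^y},\qquad\frac1{\max\{m^v,m^y\}}.
\]
It then mixes all variables and accumulators with $W$, and projects $v$ onto a set that contains the solution $v^*$.

Take two agents labeled $\pm$, with $W=J$, $x=(\xi,\xi')\in\mathbb R^2$, $y\in\mathbb R$, and
\[
f_\pm(x,y)=\log(1+e^{-\xi})\pm\xi',\qquad l_\pm(x,y)=\tfrac12(y\mp1)^2.
\]
All the assumptions hold, with $y^*=v^*=0$ and $\Phi(x)=\log(1+e^{-\xi})\ge0$. Start from $x=0$ and $y=v=0$.

The two agents always have equal accumulators. By symmetry, $\xi'$, $y$ and $v$ are zero after each mixing step. The local directions for $y$ have norm one, and those for $x$ have norm at least one. So the stepsize for $x$ in iteration $t$ is at most $1/(t+2)$, and
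\[
0\le\xi_{t+1}-\xi_t\le\frac{e^{-\xi_t}}{t+2}.
\]
Since $e^u\le1+2u$ on $[0,1]$, we get $e^{\xi_{t+1}}\le e^{\xi_t}+2/(t+2)$, and so $e^{\xi_t}\le1+2\log(t+1)$. Therefore
\[
\|\nabla\Phi(\bar x_t)\|=\frac1{1+e^{\xi_t}}\ge\frac1{2+2\log(t+1)},
\]
which proves the proposition. \qed

The proof in \cite{zhai} does not cover this example because its bound on the accumulated lower-level gradients treats $\nabla_yl_i(\bar x,y^*(\bar x))$ as zero for each $i$. In general only the mean of these vectors is zero.

\end{document}
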